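# A Short Proof of the MDL Lower Bound for Sources with Piecewise Constant Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Merhav proved that, for most sources with piecewise constant parameters, a lossless code for $n$ letters must spend about $0.5\log n$ redundant bits on each segmental parameter and $\log n$ bits on each transition. We give a short, self-contained proof under the same hypothesis. Sources are compared two at a time, on a single deterministic window, and the transition instants are never estimated. The argument also sharpens the theorem: the loss of $\epsilon\log n$ bits can be replaced by any sequence that tends to infinity.**

*Key Words*—**Minimum description length, universal coding, redundancy, piecewise stationary sources, Bhattacharyya coefficient.**

## I. Introduction

Rissanen's converse theorem [1] sets the price of universality for a regular parametric family of stationary sources at $0.5\log n$ bits per parameter. Merhav [2] extended it to sources whose parameter jumps at unknown instants. Suppose, for example, that a $k$-dimensional parameter jumps once. Then every code has, for most such sources, a redundancy of essentially at least

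$$\frac k2\log n+\frac k2\log n+\log n$$

bits, the last term being the price of the transition.

The proof in [2] rests on a joint estimator of all the unknowns. The data are cut into phrases, neighboring phrases are classified, the transitions are located, and the parameters are estimated inside the resulting random segments. Rissanen's packing argument is then applied to the typical sets of this estimator, and the atypical strings are handled separately. A later route to such converses is the strong redundancy-capacity theorem of Merhav and Feder [3], [4]. In its usual application, described in [5, Sec. 3.2], one covers the class by grids and proves that a point of a grid can be identified from the data with vanishing error probability, so an estimation problem remains. Shamir and Costello [6] extended the bound of [2] to a growing number of transitions. Here, as in [2], that number is fixed.

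Our proof needs no joint estimator, no typical sets, and no capacity theorem. We regard the square root of a probability mass function (PMF) as a unit vector. A code has small redundancy for a source only if the vector $2^{-L/2}$, formed from its codeword lengths, is well correlated with the vector of that source. One vector cannot be well correlated with many nearly orthogonal vectors. It therefore suffices to show that *two* sources are nearly orthogonal, and this is easy, because for a given pair we know where they differ.

The tools are classical. Lemma 1 below is a special case of the Hellinger lower bound of Haussler and Opper [7], which is the closest precedent for our method. It also follows from the fact that the cutoff rate does not exceed the mutual information [8]. We prove it directly, by the Cauchy–Schwarz argument familiar from the Halász–Montgomery inequality [9]. Lemma 2 uses Le Cam's two-point principle [10], that an accurate estimator forces distinct sources to have small affinity. The contribution here is to show that these two facts, with one window per pair of sources, yield all of Merhav's theorem in a sharper form.

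Section II describes the model, Section III contains the entire proof, and Section IV compares the bound with the codes of [2].

## II. Notation and Definitions

Fix integers $k,q\ge1$. Let $\{p_\theta,\ \theta\in\Theta\}$ be a family of stationary sources over a finite alphabet $\mathscr A$, where $\Theta\subset\mathbb R^k$ is compact. Let $\Psi$ be the set of vectors

$$\psi=(\theta_1,\dots,\theta_q,\alpha_1,\dots,\alpha_{q-1})$$

with $\theta_i\in\Theta$ and $0=\alpha_0<\alpha_1<\dots<\alpha_q=1$. Given $n$, put $m_i=\lfloor n\alpha_i\rfloor$. The $i$th *segment* of $\psi$ is $\{m_{i-1}+1,\dots,m_i\}$, which is the set of integers $s$ with $s/n\in(\alpha_{i-1},\alpha_i]$. A string $x\in\mathscr A^n$ has probability

$$P_\psi(x)=\prod_{i=1}^q p_{\theta_i}(x_{m_{i-1}+1},\dots,x_{m_i}).$$

Expectations under $p_\theta$ and $P_\psi$ are written $E_\theta$ and $E_\psi$. Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and vol is Lebesgue outer measure. We set

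$$D=kq+q-1,\qquad d=\tfrac12kq+q-1,$$

so that $\Psi$ is a bounded subset of $\mathbb R^D$. For $0<\delta<1$, let $\Psi_\delta$ consist of those $\psi$ for which every gap $\alpha_i-\alpha_{i-1}$ and every jump $\|\theta_{i+1}-\theta_i\|$ is at least $\delta$.

The length function $L_n$ of a uniquely decipherable code satisfies Kraft's inequality, $\sum_x2^{-L_n(x)}\le1$. Its *redundancy* is

$$R_n(\psi)=E_\psi[L_n(x)+\log P_\psi(x)]=E_\psi L_n(x)-\sum_{i=1}^q(m_i-m_{i-1})H_{m_i-m_{i-1}}(\theta_i),$$

where $H_l(\theta)$ is the per-letter entropy of $l$ letters from $p_\theta$. The *affinity*, or Bhattacharyya coefficient, of two sources is

$$\rho(\psi,\psi')=\sum_{x\in\mathscr A^n}\sqrt{P_\psi(x)P_{\psi'}(x)}\le1 .$$

Finally, each source receives the *label*

$$z(\psi)=\big(\lfloor\sqrt n\,\theta_1\rfloor,\dots,\lfloor\sqrt n\,\theta_q\rfloor,\ m_1,\dots,m_{q-1}\big)\in\mathbb Z^D,$$

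where floors are taken componentwise. The sources with a given label lie in a box with $kq$ sides of length $n^{-1/2}$ and $q-1$ sides of length $n^{-1}$. This box has volume $n^{-d}$.

## III. The Lower Bound

Our only hypothesis is that of [2].

**(A)** There is an estimator $f$ such that, for each positive integer $r$, some constant $K(r)$ satisfies

$$E_\theta\|f(x_1,\dots,x_l)-\theta\|^r\le K(r)\,l^{-r/2} \tag{1}$$

for all $\theta\in\Theta$ and all large $l$.

Since $\Theta$ is bounded and there are only finitely many short strings, we may enlarge $K(r)$ so that (1) holds for every $l\ge1$.

*Theorem 1:* Assume (A). Let $\{L_n\}$ be any sequence of uniquely decipherable codes, and let $t_n\to\infty$. Then

$$E_\psi L_n(x)\ \ge\ \sum_{i=1}^q(m_i-m_{i-1})H_{m_i-m_{i-1}}(\theta_i)+\Big(\frac12kq+q-1\Big)\log n-t_n \tag{2}$$

for all $\psi\in\Psi$ outside a set whose volume tends to zero as $n\to\infty$.

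The choice $t_n=\epsilon d\log n$ gives [2, Theorem 1].

The two prices in (2) have a common origin. If two sources use parameters $\phi$ and $\phi'$ on a window of $l$ letters, they are nearly orthogonal once $\sqrt l\,\|\phi-\phi'\|$ is large. Perturbing a segmental parameter affects a window of length proportional to $n$, so the resolution is $n^{-1/2}$. Moving a transition by $h$ places changes the parameter by a fixed amount on $h$ letters, so the resolution is a bounded number of letters. These are the scales of the labels.

*Proof of Theorem 1:* Lemma 1 limits the number of nearly orthogonal sources that one code can serve. Lemma 2 shows that distant labels give nearly orthogonal sources. The theorem will follow by counting boxes.

*Lemma 1:* Let $F\subset\Psi$ be finite, and let $S>0$. Suppose that every $\psi\in F$ satisfies $R_n(\psi)\le R$ and $\sum_{\psi'\in F}\rho(\psi,\psi')\le S$. Then $|F|\le S\,2^R$.

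*Proof:* For $\psi\in F$, Jensen's inequality gives

$$\sum_x2^{-L_n(x)/2}\sqrt{P_\psi(x)}=E_\psi\,2^{-[L_n(x)+\log P_\psi(x)]/2}\ge2^{-R/2}.$$

Sum over $F$ and square. By the Cauchy–Schwarz and Kraft inequalities,

$$|F|^2\,2^{-R}\le\sum_x\Big(\sum_{\psi\in F}\sqrt{P_\psi(x)}\Big)^2=\sum_{\psi,\psi'\in F}\rho(\psi,\psi')\le|F|\,S.\qquad\square$$

*Lemma 2:* Let $n\ge4/\delta$, and let $\psi,\psi'\in\Psi_\delta$ satisfy $\|\psi-\psi'\|\le\delta/4$. If $h=\|z(\psi)-z(\psi')\|_\infty$ is at least 2, then

$$\rho(\psi,\psi')\le C\,h^{-D-1},$$

where $C$ does not depend on $n$, $\psi$, or $\psi'$.

*Proof:* We first find a window $I$ of $l$ consecutive positions, lying in a segment of $\psi$ with parameter $\phi$ and in a segment of $\psi'$ with parameter $\phi'$, such that

$$\sqrt l\,\|\phi-\phi'\|\ge\delta\sqrt h/4. \tag{3}$$

a) Suppose that $h$ is attained at a component of $\theta_i$. Then $\sqrt n\,\|\theta_i-\theta_i'\|\ge h-1\ge h/2$. Let $I$ be the intersection of the two $i$th segments. The intervals $(\alpha_{i-1},\alpha_i]$ and $(\alpha'_{i-1},\alpha'_i]$ overlap in length at least $\delta/2$, so $l\ge\delta n/2-1\ge\delta n/4$. The left side of (3) is thus at least $\sqrt\delta\,h/4\ge\delta\sqrt h/4$.

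b) Otherwise, by symmetry, we may assume that $m_i'=m_i+h$ for some $i$. Let $I=\{m_i+1,\dots,m_i'\}$. Since $\alpha'_{i-1}<\alpha_i<\alpha_i'<\alpha_{i+1}$, this window lies in segment $i+1$ of $\psi$ and in segment $i$ of $\psi'$. Here $l=h$ and $\|\theta_{i+1}-\theta_i'\|\ge\delta-\delta/4$, so (3) holds again.

Now let $x_I$ be the part of $x$ in the window, and put

$$U(x)=\sqrt l\,\|f(x_I)-\phi\|,\qquad U'(x)=\sqrt l\,\|f(x_I)-\phi'\|.$$

By (3) and the triangle inequality, one of these is at least $\delta\sqrt h/8$. Hence $(\delta\sqrt h/8)^r\le U(x)^r+U'(x)^r$ for every $x$ and every positive integer $r$. Multiply by $\sqrt{P_\psi(x)P_{\psi'}(x)}$, sum over $x$, and apply Cauchy–Schwarz to each term:

$$(\delta\sqrt h/8)^r\,\rho(\psi,\psi')\le\sqrt{E_\psi U^{2r}}+\sqrt{E_{\psi'}U'^{\,2r}}\le2\sqrt{K(2r)}.$$

The last step is (1), since by stationarity $x_I$ has law $p_\phi$ under $P_\psi$ and law $p_{\phi'}$ under $P_{\psi'}$. Take $r=2D+2$. $\square$

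Returning to the theorem, fix $\delta$ and split the bounded set $\Psi_\delta$ into $J$ pieces of diameter at most $\delta/4$, independently of $n$. Let $n\ge4/\delta$, let $t$ be real, and let $B$ be the set of points of one piece at which $R_n(\psi)\le d\log n-t$. Form $F$ by choosing one point of $B$ for each label that occurs in $B$.

At most $2D(2h+1)^{D-1}$ points of $\mathbb Z^D$ lie at sup-norm distance $h$ from a given one, and $3^D$ lie at distance at most 1. By Lemma 2, every $\psi\in F$ therefore satisfies

$$\sum_{\psi'\in F}\rho(\psi,\psi')\le3^D+2DC\sum_{h\ge2}\frac{(2h+1)^{D-1}}{h^{D+1}}=:S<\infty .$$

Lemma 1 gives $|F|\le S\,n^d\,2^{-t}$. The set $B$ is covered by $|F|$ boxes of volume $n^{-d}$. Adding over the pieces, we obtain

$$\operatorname{vol}\{\psi\in\Psi_\delta:\ R_n(\psi)\le d\log n-t\}\le JS\,2^{-t}, \tag{4}$$

where $JS$ does not depend on $n$, $t$, or the code.

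With $t=t_n$, the set on which (2) fails thus has volume at most $JS\,2^{-t_n}+\operatorname{vol}(\Psi\setminus\Psi_\delta)$. Let $n\to\infty$ and then $\delta\to0$. The sets $\Psi\setminus\Psi_\delta$ are bounded Borel sets, and they decrease to the null set on which $\theta_i=\theta_{i+1}$ for some $i$. The theorem follows. $\blacksquare$

*Remarks:*

1) Inequality (4) is a finite-length statement: each further bit saved halves the bound on the volume where the saving is possible. Bounds of this exponential type were given in [3], with volume replaced by the capacity-achieving prior.

2) Only one moment in (A) was used, that of order $4q(k+1)$. Independence of the segments served only to write the entropy of $P_\psi$ as a sum.

3) As in the proof in [2], we have read "all large $l$" in (A) uniformly in $\theta$. For a family measurable in $\theta$, even this is unnecessary. With $r=2D+2$, the quantity $M(\theta)=\sup_l l^rE_\theta\|f(x_1,\dots,x_l)-\theta\|^{2r}$ is finite for each $\theta$. Add the requirements $M(\theta_i)\le1/\delta$ to the definition of $\Psi_\delta$ and replace $K(2r)$ by $1/\delta$. The rest of the proof is unchanged.

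## IV. Achievability

The codes in this section are those of [2, Sec. IV], with slightly different weights. We recall them to show that the condition $t_n\to\infty$ cannot be dropped.

Let $q\ge2$, and let $\{p_\theta\}$ be the memoryless sources on $k+1$ letters. Krichevsky and Trofimov [11] give a process $\tilde p$ and a constant $c\ge0$ such that, for every $\theta$ and every string $y$ of length $l\ge1$,

$$-\log\tilde p(y)\le-\log p_\theta(y)+\frac k2\log l+c. \tag{5}$$

Fix $0<\gamma\le1$ and let $n\ge1/\gamma$. There are at most $2\gamma n^{q-1}$ integer vectors $0\le m_1\le\dots\le m_{q-1}<n$ with $m_1<\gamma n$. Let $Q(x)$ be the average, over these vectors, of $\prod_i\tilde p(x_{m_{i-1}+1},\dots,x_{m_i})$, where an empty string has probability 1. The lengths $L_n=\lfloor-\log Q\rfloor+1$ satisfy Kraft's inequality. If $\alpha_1<\gamma$, the true segmentation is a term of the average. Keeping only that term and using (5), we get

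$$R_n(\psi)\le d\log n+\log\gamma+qc+2 .$$

For $\gamma=1$, the redundancy is at most $d\log n+O(1)$ on all of $\Psi$. For any fixed $t$, a small enough $\gamma$ gives $R_n(\psi)<d\log n-t$ on the set $\{\alpha_1<\gamma\}$, whose volume is positive and independent of $n$. Thus no constant can replace $t_n$ in Theorem 1.

To dispense with knowledge of $n$, draw the first $q-1$ segment lengths independently with probabilities proportional to $1/[j\log^2(j+1)]$, $j\ge1$. Let the last segment be infinite, and run an independent copy of $\tilde p$ in each segment. This defines a single process $Q$. Once $n$ is large enough that all segments of $\psi$ are nonempty, keeping only the term of the true lengths gives

$$-\log Q(x)\le-\log P_\psi(x)+d\log n+O(\log\log n)$$

for every $x\in\mathscr A^n$. Arithmetic coding with respect to $Q$ therefore attains the coefficient $d$ in a strongly sequential manner.
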